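# A short proof of the Gaussian Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of shallow neural networks on structured data often treats a few projections of a non-Gaussian input as jointly Gaussian. For single-layer generators with deterministic weights, this is justified by the Gaussian Equivalence Theorem of Goldt, Loureiro, Reeves, Krzakala, Mézard and Zdeborová. Here, we give a short proof of that theorem at full strength. First, we set aside the linear part of the activation and rotate the generator's pre-activations until they are independent. Second, we bound the cost of the rotation with one integration by parts and the one-dimensional Poincaré inequality. What remains is a sum of independent variables. The proof gives explicit constants and needs three moments of the activation instead of four. Finally, a separate argument shows that one of the four terms in the bound can be dropped.

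## 1 Introduction

Suppose that a student network receives inputs $x\in\mathbb R^N$ from a single-layer generator,

$$x_i=\sigma(a_i^\top c),\qquad c\sim\mathcal N(0,I_D),$$

while a teacher network computes the label from the latent vector $c$. The test error depends on the data only through the local fields

$$\lambda=\tfrac1{\sqrt N}Wx\in\mathbb R^K,\qquad \nu=\tfrac1{\sqrt D}\tilde Wc\in\mathbb R^M,$$

where $W$ and $\tilde W$ are the first-layer weights of the student and the teacher, and $K,M=O(1)$. When these fields are jointly Gaussian, finitely many order parameters determine the error.

**The Gaussian Equivalence Theorem.** Goldt et al. [1] bounded the distance of $(\lambda,\nu)$ from a Gaussian vector. Their Gaussian Equivalence Theorem (GET) holds for deterministic weights, does not require $\sigma$ to be odd, and allows some of the $a_i$ to be strongly correlated. Their proof replaces the dependent variables $x_i$ by Gaussian ones, one at a time. Every step must therefore deal with dependence and non-Gaussianity together.

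We separate the two difficulties, and provide:

(i) A self-contained proof of the GET (Thm. 1) that first removes the dependence and then applies the classical central limit theorem. The whole proof is in Sec. A.

(ii) A refinement (Prop. 2) that removes one term from the bound. It is proved in Sec. B and plays no part in (i).

**Further related work.** Hu and Lu [2] proved a related central limit theorem by Stein's method. They allow less smooth test functions, but assume an odd activation with three bounded derivatives and uniformly small correlations. Montanari and Saeed [3] and Dandi et al. [4] extended that argument for random weights. Wen et al. [5] used the Malliavin–Stein method for random features with $N$ of order $D^2$. George and Macris [6] combined interpolation with a cumulant expansion for polynomial activations and random weights. To our knowledge, none of these arguments gives the bound of [1] under its original assumptions.

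## 2 The Gaussian Equivalence Theorem

### 2.1 Statement of the theorem

Let $\mathcal F$ be the class of thrice-differentiable $f:\mathbb R\to\mathbb R$ with $|f''|\le1$ and $|f'''|\le1$. For random variables and random vectors respectively, set

$$d(X,Y)=\sup_{f\in\mathcal F}|\mathbb Ef(X)-\mathbb Ef(Y)|,\qquad d_{\rm MS}(X,Y)=\sup_{\|\alpha\|\le1}d(\alpha^\top X,\alpha^\top Y).$$

We use the same notation for their laws. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for $L^p$ norms. For a function $\phi$ on $\mathbb R$, the $L^p$ norm refers to the standard Gaussian measure, and $\hat\phi(k)$ is the $k$th coefficient in the orthonormal Hermite basis. We assume:

- **A1)** $\|a_i\|=1$ for all $i$.
- **A2)** $\sigma\in C^2$, and $\|\sigma\|_3$, $\|\sigma'\|_2$, $\|\sigma''\|_2$ are $O(1)$.
- **A3)** The entries of $W$ are $O(1)$.

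These are implied by the assumptions of [1], where $\sigma$ has three derivatives and four moments. The non-linear part of the activation is

$$\tau(u)=\sigma(u)-\hat\sigma(0)-\hat\sigma(1)u.$$

With $w_i$ the $i$th column of $W$, the following constants are $O(1)$:

$$C_\sigma=\max\{\|\tau\|_3,\|\sigma'\|_2,\|\sigma''\|_2\},\qquad B=C_\sigma\max_i\|w_i\|.$$

Let $A$ have rows $a_i^\top$, and put $\rho=AA^\top$, $\tilde\rho=\rho-I_N$ and $\kappa=\sum_{i\ne j}\rho_{ij}^4$. With $\circ$ the entrywise product, define the positive semi-definite matrices

$$M_1=\tfrac1{\sqrt N}\left(\hat\sigma(1)^2\tilde\rho^2+\hat\sigma(2)^2\,\tilde\rho^2\circ\rho\right),\qquad M_2=\hat\sigma(2)^2(\tilde\rho\circ\tilde\rho)^2+\hat\sigma(3)^2(\tilde\rho\circ\tilde\rho)^2\circ\rho.$$

The four error terms of [1] are

$$T_1=\Big\|\tfrac1{\sqrt N}WM_1^{1/2}\Big\|^2,\quad T_2=\Big\|\tfrac1{\sqrt N}WM_2^{1/2}\Big\|,\quad T_3=\tfrac1{\sqrt N}\Big\|\tfrac1{\sqrt D}\tilde WA^\top\Big\|^2,\quad T_4=\frac{1+\kappa}{\sqrt N}.$$

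**Theorem 1 (Gaussian Equivalence Theorem).** *Assume A1–A3. The law $P$ of $(\lambda,\nu)$ and the Gaussian law $\hat P$ with the same mean and covariance satisfy*

$$d_{\rm MS}(P,\hat P)\le12B\,(T_1+T_2+T_3)+20(B^2+B^3)\,T_4.$$

*In particular, $d_{\rm MS}(P,\hat P)=O(T_1+T_2+T_3+T_4)$.*

The proof is given in Sec. A.

### 2.2 Discussion

After centring, any projection of $(\lambda,\nu)$ has the form $\ell^\top c+\sum_i\theta_i\tau(a_i^\top c)$. We leave the linear term alone and rotate the arguments of $\tau$ into independent Gaussians. Each argument $u_i$ remains standard normal along the way, so no diagonal terms arise when we differentiate and integrate by parts. Each remaining term contains a factor $\tau'(u_i)$, which has mean zero because the linear part was removed. Such a term is small if its other factors depend only weakly on $u_i$, and the Poincaré inequality measures that dependence.

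The proof in [1] builds correlated Gaussian surrogates and hybrid sums. It expands each replacement to third order around a dependent sum, and approximates that sum by an affine function using a second-order Poincaré inequality. It then averages over all orderings of the variables to recover $M_1$ and $M_2$. None of these steps is needed here.

We keep four ideas from [1]: the reduction to one dimension, conditioning along one direction in order to apply the Poincaré inequality, the Hermite estimate of second moments, and the use of a quadratic test function to match variances. All are proved below in the form we need.

The rotation is the classical Gaussian interpolation of Slepian [7], in the trigonometric form of Maurey and Pisier [8]. Berman [9] used Gaussian comparison with the independent case to study maxima. Montanari and Saeed [3] use a rotation between features and their Gaussian surrogates, with a central limit theorem as an input. Splitting off the linear Hermite term is standard for random features, see e.g. [2]. Our contribution is to combine this splitting with a rotation of the pre-activations, which reduces the GET to the elementary Lemma 4.

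With more work, the bound can be improved.

**Proposition 2.** *Under A1–A3, $d_{\rm MS}(P,\hat P)=O(T_1+T_3+T_4)$.*

**Example 1 (Random $A$).** Let the $a_i$ be independent and uniform on the sphere, with $D/N$ fixed and $\|\tilde W\|=O(\sqrt D)$. With high probability $\|A\|$ and $\kappa$ are $O(1)$, so $T_1,T_3,T_4=O(N^{-1/2})$. If $\hat\sigma(2)\neq0$ and all student weights equal one, then $T_2$ is of order one and Theorem 1 does not give convergence. Proposition 2 gives the rate $N^{-1/2}$ for all bounded student weights.

## Appendix A. Proof of the Gaussian Equivalence Theorem

We state a one-dimensional bound, deduce Theorem 1 from it, and then prove it. We use two textbook facts about Hermite expansions (see e.g. [10, Ch. 11]). Let $u,u'$ be jointly Gaussian standard normal variables with correlation $r$.

- **(H1)** If $\phi\in C^1$ and $\phi,\phi'\in L^2$, then $\widehat{\phi'}(k)=\sqrt{k+1}\,\hat\phi(k+1)$. This gives integration by parts, $\mathbb E[u\phi(u)]=\mathbb E\phi'(u)$, and the Poincaré inequality, $\operatorname{Var}\phi(u)\le\|\phi'\|_2^2$.
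- **(H2)** If $\phi\in L^2$, then $\mathbb E[\phi(u)\phi(u')]=\sum_{n\ge0}\hat\phi(n)^2r^n$.

In particular, $\tau$ and $\tau'$ both have mean zero, and $|\hat\sigma(1)|$, $\|\tau'\|_2$, $\|\tau''\|_2$ are at most $C_\sigma$.

### A.1 One-dimensional GET

Put $\varepsilon=B/\sqrt N$. For a centred random variable $S$, let $\hat S$ denote a centred Gaussian with the same variance.

**Theorem 3.** *Let $S=\ell^\top c+\sum_i\theta_i\tau(a_i^\top c)$, where $\ell\in\mathbb R^D$ and $C_\sigma|\theta_i|\le\varepsilon$ for all $i$. Then*

$$d(S,\hat S)\le4\varepsilon\delta_1+2B\sqrt{\delta_2}+3B^2\varepsilon,$$

*where*

$$\delta_1=\|A\ell\|^2+2\hat\sigma(2)^2\,\theta^\top(\tilde\rho^2\circ\rho)\theta+B^2(\sqrt\kappa+\kappa),\qquad\delta_2=6\,\theta^\top M_2\theta+\varepsilon^2(1+\kappa)^2.$$

### A.2 Proof of Theorem 1

Take $\alpha=(\alpha_1,\alpha_2)\in\mathbb R^K\times\mathbb R^M$ with $\|\alpha\|\le1$. The class $\mathcal F$ is invariant under translations, so we may centre $\alpha^\top(\lambda,\nu)$. The result is the variable $S$ of Theorem 3, with

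$$\theta=\tfrac1{\sqrt N}W^\top\alpha_1,\qquad \ell=\tfrac1{\sqrt D}\tilde W^\top\alpha_2+\hat\sigma(1)A^\top\theta.$$

Since $AA^\top\theta=\tilde\rho\theta+\theta$, we have

$$\|A\ell\|^2\le3\left(\sqrt N\,T_3+\hat\sigma(1)^2\theta^\top\tilde\rho^2\theta+B^2\right).$$

Also $\theta^\top M_1\theta\le T_1$ and $\theta^\top M_2\theta\le T_2^2$. Hence

$$\delta_1\le\sqrt N\,(3T_1+3T_3+4B^2T_4),\qquad\sqrt{\delta_2}\le\sqrt6\,T_2+BT_4.\tag{A.1}$$

These bounds do not depend on $\alpha$. Inserting them and $\varepsilon\le BT_4$ into Theorem 3 proves Theorem 1. ∎

### A.3 Proof of Theorem 3

#### A.3.1 Comparison with an independent sum

Let $\xi\sim\mathcal N(0,I_N)$ be independent of $c$, and set

$$S_0=\ell^\top c+\sum_i\theta_i\tau(\xi_i).$$

The summands are independent, so Lindeberg's classical argument applies. Replace the $\theta_i\tau(\xi_i)$ in turn by independent centred Gaussians of the same variance. The Taylor terms up to order two cancel, so each replacement changes $\mathbb Ef$ by at most $\frac16(1+\sqrt{8/\pi})\varepsilon^3\le\varepsilon^3$. Thus $d(S_0,\hat S_0)\le N\varepsilon^3=B^2\varepsilon$.

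Again by Taylor's theorem, adding an independent centred variable of variance $\gamma$ changes $\mathbb Ef$ by at most $\gamma/2$. Since $y\mapsto y^2/2$ belongs to $\mathcal F$,

$$d(\hat S_0,\hat S)\le\tfrac12|\mathbb ES_0^2-\mathbb ES^2|\le d(S,S_0).$$

The triangle inequality gives

$$d(S,\hat S)\le2\,d(S,S_0)+B^2\varepsilon.\tag{A.2}$$

#### A.3.2 Rotation method

Let $z=(c,\xi)$. For $t\in[0,\pi/2]$, write $s=\sin t$ and define

$$v_i=(\sin t\;a_i,\ \cos t\;e_i),\qquad u_i=v_i^\top z,\qquad S_t=\ell^\top c+\sum_i\theta_i\tau(u_i),$$

where $e_i$ is the $i$th basis vector of $\mathbb R^N$. This path runs from $S_0$ to $S_{\pi/2}=S$. Both $v_i$ and its $t$-derivative $\dot v_i$ are unit vectors, and

$$v_i^\top v_j=\mathbf 1_{i=j}+s^2\tilde\rho_{ij},\qquad\dot v_i^\top v_j=s\cos t\;\tilde\rho_{ij}.$$

Taking gradients in $z$, we find

$$\dot v_i^\top\nabla S_t=\cos t\;Y_i,\qquad\text{where}\quad Y_i=a_i^\top\ell+s\sum_j\tilde\rho_{ij}\theta_j\tau'(u_j).$$

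Fix $f\in\mathcal F$. Since $\dot v_i\perp v_i$, the factor $\tau'(u_i)$ is constant in the direction $\dot v_i$. Integration by parts in that direction gives

$$\frac{\rm d}{{\rm d}t}\mathbb Ef(S_t)=\sum_i\mathbb E\big[\theta_i\tau'(u_i)\,(\dot v_i^\top z)\,f'(S_t)\big]=\cos t\sum_i\mathbb E\big[\theta_i\tau'(u_i)\,Y_i\,f''(S_t)\big].\tag{A.3}$$

Both steps are legitimate because $f'(S_t)$, $Y_i$ and $\tau'(u_i)\,\dot v_i^\top z$ are bounded in $L^2$ uniformly in $t$. Here we use that $f'$ grows at most linearly and that $u_i$ is independent of $\dot v_i^\top z$.

#### A.3.3 Two estimates

The first lemma bounds each term of (A.3).

**Lemma 4.** *Let $v$ be a unit vector, $u=v^\top z$ and $\partial=v^\top\nabla$. Let $p=p(u)\in L^2$ have mean zero. Let $Y,H$ be $C^1$ functions of $z$ with $Y,H,\partial Y,\partial H\in L^2$. If $|g|\le1$ and $g$ is 1-Lipschitz, then*

$$\big|\mathbb E[p\,Y g(H)]\big|\le\|p\|_2\big(\|\partial Y\|_2+\|Y\|_2\|\partial H\|_2\big).$$

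*Proof.* Let $\bar Y,\bar H$ be the averages of $Y,H$ over $u$, with $z-uv$ held fixed. They are independent of $u$, so $\mathbb E[p\,\bar Yg(\bar H)]=0$ and $\|p\bar Y\|_2\le\|p\|_2\|Y\|_2$. Therefore

$$\mathbb E[p\,Yg(H)]=\mathbb E\big[p\,(Y-\bar Y)\,g(H)\big]+\mathbb E\big[p\,\bar Y\,(g(H)-g(\bar H))\big].$$

Apply Cauchy–Schwarz to both terms. The Poincaré inequality in $u$ gives $\|Y-\bar Y\|_2\le\|\partial Y\|_2$ and $\|H-\bar H\|_2\le\|\partial H\|_2$. ∎

The second lemma evaluates the resulting norms, and accounts for the form of $M_1$ and $M_2$.

**Lemma 5.** *Let $\Gamma$ be a symmetric $N\times N$ matrix and let $\|\chi\|_2\le C_\sigma$. For every $t$,*

$$\sum_i\Big\|\sum_j\Gamma_{ij}\theta_j\chi(u_j)\Big\|_2^2\le\theta^\top\big(\hat\chi(0)^2\,\Gamma^2+\hat\chi(1)^2\,\Gamma^2\circ\rho\big)\theta+\varepsilon^2(1+\sqrt\kappa)\|\Gamma\|_F^2.$$

*Proof.* By (H2),

$$\mathbb E[\chi(u_j)\chi(u_k)]=\hat\chi(0)^2+s^2\hat\chi(1)^2\rho_{jk}+R_{jk},$$

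where $0\le R_{jj}\le C_\sigma^2$ and $|R_{jk}|\le C_\sigma^2\rho_{jk}^2$ for $j\ne k$. Bounding the off-diagonal part by its Frobenius norm gives $\|R\|\le C_\sigma^2(1+\sqrt\kappa)$. As $\rho$ is positive semi-definite and $s^2\le1$, every $q\in\mathbb R^N$ satisfies

$$\Big\|\sum_jq_j\chi(u_j)\Big\|_2^2\le\hat\chi(0)^2\Big(\sum_jq_j\Big)^2+\hat\chi(1)^2q^\top\rho q+C_\sigma^2(1+\sqrt\kappa)\|q\|^2.$$

Take $q_j=\Gamma_{ij}\theta_j$ and sum over $i$. ∎

#### A.3.4 Final steps

With $\partial_i=v_i^\top\nabla$, we have

$$\partial_iS_t=sY_i+\theta_i\tau'(u_i),\qquad\partial_iY_i=s^3\sum_j\tilde\rho_{ij}^2\theta_j\tau''(u_j).$$

In particular $\|\partial_iS_t\|_2\le\|Y_i\|_2+\varepsilon$. Apply Lemma 4 to (A.3) with $p=\theta_i\tau'(u_i)$ and $g=f''$:

$$\Big|\frac{\rm d}{{\rm d}t}\mathbb Ef(S_t)\Big|\le\varepsilon\cos t\sum_i\Big(\|\partial_iY_i\|_2+2\|Y_i\|_2^2+\varepsilon^2\Big).\tag{A.4}$$

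Now use Lemma 5 twice. In the table, the coefficients come from (H1), and the bound on $\Vert\tilde\rho\Vert_F^2$ is Cauchy–Schwarz.

| $\chi$ | $\hat\chi(0)$ | $\hat\chi(1)$ | $\Gamma$ | $\Vert\Gamma\Vert_F^2$ |
|---|---|---|---|---|
| $\tau'$ | $0$ | $\sqrt2\,\hat\sigma(2)$ | $\tilde\rho$ | at most $N\sqrt\kappa$ |
| $\tau''$ | $\sqrt2\,\hat\sigma(2)$ | $\sqrt6\,\hat\sigma(3)$ | $\tilde\rho\circ\tilde\rho$ | $\kappa$ |

Since $\mathbb EY_i=a_i^\top\ell$ and $(1+\sqrt\kappa)\kappa\le(1+\kappa)^2$, the two rows give

$$\sum_i\|Y_i\|_2^2\le\delta_1,\qquad\sum_i\|\partial_iY_i\|_2^2\le\delta_2.\tag{A.5}$$

Thus $\sum_i\|\partial_iY_i\|_2\le\sqrt{N\delta_2}$. Integrating (A.4) over $[0,\pi/2]$ yields

$$d(S,S_0)\le B\sqrt{\delta_2}+2\varepsilon\delta_1+B^2\varepsilon.$$

Together with (A.2), this proves Theorem 3 and completes the proof of the GET. ∎

## Appendix B. Weaker conditions for the GET

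Here we prove Proposition 2, which is not needed for Theorem 1. We use a path of constant variance, and carry the Hermite decomposition of [1] one order further.

Take $S$ as in Sec. A.2 and set $t=\pi/2$, so that $u_i=a_i^\top c$. Let $\mathbb E_i$ be the average over $u_i$ used in Lemma 4. Put

$$X_i=\theta_i\tau(u_i),\qquad G=\sum_iX_i,\qquad m_i=\|Y_i\|_2+\varepsilon.$$

By (A.5), $\|m\|^2\le2\delta_1+2B^2$. The symbol $\lesssim$ hides universal constants.

**A path of constant variance.** Take $\hat G$ independent of $c$, and let $H=\ell^\top c+rG+\sqrt{1-r^2}\,\hat G$. Since $G$ is uncorrelated with $c$, this runs in law from $\hat S$ at $r=0$ to $S$ at $r=1$, and $\mathbb E[GH]=r\,\mathbb EG^2$. Integration by parts in $\hat G$ gives

$$\frac{\rm d}{{\rm d}r}\mathbb Ef(H)=\sum_i\mathbb E[X_ih(H)],\qquad h(y)=f'(y)-y\,\mathbb Ef''(H).\tag{B.1}$$

Here $|h'|\le2$, $|h''|\le1$ and $\mathbb Eh'(H)=0$.

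The variable $H_j=\mathbb E_jH$ is independent of $u_j$, and $\|H-H_j\|_2\le m_j$ by the Poincaré inequality. For any $\chi\in L^2$,

$$\mathbb E[\chi(u_j)h'(H)]=\mathbb E\big[(\chi(u_j)-\hat\chi(0))(h'(H)-h'(H_j))\big],$$

which is at most $\|\chi\|_2m_j$ in absolute value. Replacing $H$ by $H_i$ on the left, we obtain

$$\big|\mathbb E[\chi(u_j)h'(H_i)]\big|\le\|\chi\|_2(m_i+m_j)\qquad\text{for all }i,j.\tag{B.2}$$

**A single term.** Fix $i$. Let $J=H-rX_i$ and

$$Q_i=\partial_i^2J=r\sum_j\tilde\rho_{ij}^2\theta_j\tau''(u_j).$$

Expand $J$ in Hermite polynomials of $u_i$. By (H1), $H=H_i+V+Z$, where

$$V=rX_i+u_i\,\mathbb E_i\partial_iJ+\tfrac12(u_i^2-1)\,\mathbb E_iQ_i,\qquad\|Z\|_2\le\|Q_i-\mathbb E_iQ_i\|_2.$$

The coefficients $\mathbb E_i\partial_iJ$ and $\mathbb E_iQ_i=\mathbb E_i[u_i\partial_iJ]$ are independent of $u_i$. Their $L^2$ norms are at most $\|\partial_iJ\|_2\le m_i$, so $\mathbb E[|X_i|V^2]\lesssim\varepsilon m_i^2$.

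Now $h(H)$ differs from $h(H_i)+Vh'(H_i)$ by at most $V^2/2+2|Z|$. As $X_i$ is orthogonal to $1$ and $u_i$,

$$\mathbb E\big[X_i\big(h(H_i)+Vh'(H_i)\big)\big]=r\,\mathbb E[X_i^2]\,\mathbb Eh'(H_i)+\tfrac12\mathbb E[X_iu_i^2]\,\mathbb E[Q_ih'(H_i)].$$

Using (B.2) with $\chi=1$ and with $\chi=\tau''$, and recalling that $\varepsilon\le m_i$, we get

$$|\mathbb E[X_ih(H)]|\lesssim\varepsilon m_i^2+\varepsilon^2\sum_j\tilde\rho_{ij}^2(m_i+m_j)+\varepsilon\|Q_i-\mathbb E_iQ_i\|_2.\tag{B.3}$$

**Summation.** By Cauchy–Schwarz,

$$\sum_{i,j}\tilde\rho_{ij}^2m_i\le\sqrt{N\kappa}\,\|m\|\le\sqrt N(\kappa+\|m\|^2).$$

For the last term of (B.3), split $\tau''$ into its affine part and a remainder $\chi$ with $\hat\chi(0)=\hat\chi(1)=0$. For the affine part, use $u_j-\mathbb E_iu_j=\rho_{ij}u_i$. For the remainder, use Lemma 5 and the fact that $I-\mathbb E_i$ is a contraction on $L^2$. This gives

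$$\sum_i\|Q_i-\mathbb E_iQ_i\|_2\le\varepsilon\sum_{i,j}|\tilde\rho_{ij}|^3+B(1+\kappa)\le2B(1+\kappa),$$

since $\sum_{i,j}|\tilde\rho_{ij}|^3\le\sqrt N\kappa^{3/4}$ by Hölder's inequality. Summing (B.3) and integrating (B.1), we conclude that

$$d(S,\hat S)\lesssim\varepsilon(1+B)(\delta_1+B^2+1+\kappa).$$

By (A.1), this is $O(T_1+T_3+T_4)$ uniformly in $\alpha$, which proves Proposition 2. ∎
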